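\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\filtr}{\mathcal{F}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\dk}{d_{\mathrm K}}
\newcommand{\dc}{d_{\mathcal C}}
\newcommand{\ph}{\varphi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Sharp Gaussian Approximation Rate for
Polyak--Ruppert Averaged Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Belomestny, Naumov and
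Samsonov on averaged stochastic gradient descent with step sizes of order
$k^{-\gamma}$, $1/2<\gamma<1$. For a fixed strongly convex objective, their
theorem shows that the Gaussian approximation error has order
$n^{1/2-\gamma}+n^{\gamma-1}$ at the limiting variance and order
$n^{1/2-\gamma}$ at the linearized variance. We replace their perturbation
expansion by one telescoping identity, which yields the bias and controls the
remainder at the same time. The lower bounds, with the original constants, and
the matching upper bounds then follow from a single expansion of the
distribution function. The only external theorem needed is the Berry--Esseen
inequality for independent summands. The expansion also gives the exact leading
constants in Kolmogorov distance.
\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the speed of convergence in the central limit theorem for averaged
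stochastic gradient descent (SGD). To minimize a strongly convex function $f$
from unbiased gradient estimates $F(\theta,\omega_k)$, one computes
\[
 \theta_k=\theta_{k-1}-\alpha_kF(\theta_{k-1},\omega_k),
 \qquad \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k .
\]
If $\theta^\star$ is the minimizer, then under standard conditions
$\sqrt n(\bar\theta_n-\theta^\star)$ has a Gaussian limit
$N(0,\Sigma_\infty)$ \citep{ruppert,polyak}. For step sizes of order
$k^{-\gamma}$ with $1/2<\gamma<1$, \citet{sgd} bound the convex distance to
this limit by $C(n^{1/2-\gamma}+n^{\gamma-1})$.
\citet[Theorem~2.1]{bns} show that one scalar example attains this order for
every $\gamma$.

Their proof splits $\theta_k$ into four processes: a linear iterate $U_k$, a
multiplicative correction, a curvature correction, and a remainder. Each is
unrolled and averaged. The curvature correction needs one calculation for its
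mean and another for its covariances, and smooth test functions convert the
result into a lower bound. The argument runs through ten lemmas. It takes both
upper bounds and the main step of the variance expansion from \citet{sgd}, and
a kernel estimate from \citet{markov}. We know of no other proof.

This paper makes two contributions.
\begin{enumerate}
 \item We prove the whole theorem, upper bounds included, from four short
 lemmas, two of which are classical (Theorem~\ref{thm:main}). The main step is
 to compute the increment of
 \[
  V_k=\theta_k-U_k-\theta_k^2/8 .
 \]
 The quadratic terms in this increment cancel, and the bias appears as an
 explicit deterministic summand (Lemma~\ref{lem:corrector}). No correction
 processes, covariances of squares, or test functions are needed, and no result
 on SGD is quoted.
 \item The same argument gives a uniform first-order expansion of the
 distribution function. The two-sided Kolmogorov bounds therefore become
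 asymptotic equivalences, as does the iteration count for calibration with
 known variance (Section~\ref{sec:complexity}).
\end{enumerate}

\subsection{Related work}
\paragraph{Gaussian approximation for stochastic approximation.}
The closest work is \citet{bns}. We take from it the example and the plan of
comparing the average with a shifted linear statistic. Low-order versions of
our moment bounds (Lemma~\ref{lem:moments}) also appear there. The general
upper bounds of \citet{sgd} rest on the inequality of \citet{shao} for
nonlinear statistics. We recover them only for the example, where all moments
are finite and Markov's inequality suffices. For linear recursions, exact
leading constants are already known. \citet{butyrin} expand the linearized
covariance in any dimension and find the constant in front of $n^{\gamma-1}$.
\citet{cai} find the constant in front of $n^{1/2-\gamma}$ when the bias is
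caused by Markovian noise. Lower bounds for the whole partial-sum process are
given by \citet{li}.

\paragraph{Correctors and moment recursions.}
Our tools are not new. Dividing a recursion by the step size and summing by
parts is a standard way to study averaging; see \citet{moulines}. The term
$\theta_k^2/8$ is an approximate solution of a Poisson equation.
\citet{lamberton} use such equations to identify the bias of averaged Euler
schemes with decreasing steps. Its stationary counterpart is the computation of
the constant-step bias from the first two moment equations in
\citet{dieuleveut}. Lemma~\ref{lem:chung} is a form of the lemma of
\citet{chung}, a version of which is also used by \citet{bns}.
Lemma~\ref{lem:smooth} is the smoothness inequality for $L^p$ as stated by
\citet{rio}. We include the short proofs of both.

\paragraph{Notation.}
For real random variables $X,Y$, the distances $\dk(X,Y)$ and $\dc(X,Y)$ are
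the suprema of $|\PP(X\in I)-\PP(Y\in I)|$ over half-lines $I=(-\infty,t]$ and
over all intervals $I$, respectively. They satisfy $\dk\le\dc\le2\dk$. The
standard normal law has distribution function $\Phi$ and density $\ph$, and
$\norm{\cdot}_p$ is the $L^p$ norm. We write $x_n\sim y_n$ if $x_n/y_n\to1$,
$x_n\gtrsim y_n$ if $\liminf x_n/y_n>0$, and $x_n\asymp y_n$ if
$x_n\gtrsim y_n\gtrsim x_n$. Constants $C$ depend only on $\gamma$ and on the
moment order $p$.

\section{Main result}\label{sec:main}
\subsection{The example}
Fix $\gamma\in(1/2,1)$, and let $R_1,S_1,R_2,S_2,\ldots$ be independent and
uniform on $\{-1,1\}$. Put $\filtr_k=\sigma(R_j,S_j:j\le k)$. The example of
\citet{bns} has objective $f(x)=x^2/2+(x-\sin x)/2$, starting point
$\theta_0=0$, and updates
\begin{equation}\label{eq:sgd}
 \theta_k=\theta_{k-1}-\alpha_kF_k,\qquad
 F_k=(1+R_k)f'(\theta_{k-1})+S_k,\qquad
 \alpha_k=\frac1{4(k+1)^\gamma}.
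\end{equation}
Here $\theta^\star=0$ and $\Sigma_\infty=1$. We have $f'(x)=x+g(x)$ with
$g(x)=(1-\cos x)/2$, and
\begin{equation}\label{eq:g}
 \frac12\le\frac{f'(x)}x\le\frac32\quad(x\ne0),\qquad
 0\le g(x)\le\frac{x^2}4,\qquad
 \left|g(x)-\frac{xf'(x)}4\right|\le|x|^3 .
\end{equation}
These follow from Taylor's formula, since every derivative of $g$ is bounded by
$1/2$. For the last bound, add $|g(x)-x^2/4|\le|x|^3/12$ and
$|xg(x)|/4\le|x|^3/16$. The step sizes, with $\alpha_0=1/4$, satisfy
\begin{equation}\label{eq:steps}
 \frac{\alpha_{k-1}}{\alpha_k}=1+\frac{\gamma+o(1)}k,\qquad
 \frac1k=o(\alpha_k),\qquad \alpha_k^2=o\Bigl(\frac1k\Bigr),\qquad
 \sum_k\alpha_k^2<\infty .
\end{equation}

\subsection{Sharp bounds for Polyak--Ruppert averaging}
Define the linearized iterates by $U_0=0$ and
\begin{equation}\label{eq:U}
 U_k=(1-\alpha_k)U_{k-1}-\alpha_kS_k ,
\end{equation}
and set $P_{i,k}=\prod_{\ell=i+1}^k(1-\alpha_\ell)$ and
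$Q_{i,n}=\alpha_i\sum_{k=i}^{n-1}P_{i,k}$, with $P_{i,i}=1$. The two normalized
averages are
\begin{equation}\label{eq:XW}
 X_n=\frac1{\sqrt n}\sum_{k=0}^{n-1}\theta_k,\qquad
 W_n=\frac1{\sqrt n}\sum_{k=0}^{n-1}U_k
    =-\frac1{\sqrt n}\sum_{i=1}^{n-1}Q_{i,n}S_i .
\end{equation}
The linearized variance is $s_n^2=\PE W_n^2=n^{-1}\sum_{i=1}^{n-1}Q_{i,n}^2$.
Let $Z$ and $Z_n$ have laws $N(0,1)$ and $N(0,s_n^2)$, and put
\[
 a_n=n^{\gamma-1},\qquad b_n=\frac{n^{1/2-\gamma}}{32(1-\gamma)} .
\]
Assertions \eqref{eq:limit} and \eqref{eq:finite} below make up Theorem~2.1 of
\citet{bns}. We obtain them from two more precise statements.

\begin{theorem}\label{thm:main}
For the recursion \eqref{eq:sgd}, as $n\to\infty$,
\begin{align}
 \sup_{t\in\rset}\bigl|\PP(X_n\le t)-\Phi(t)-\ph(t)(b_n-ta_n)\bigr|
 &=o(a_n+b_n),\label{eq:expansion}\\
 \dk(X_n,Z_n)&\sim\ph(0)b_n .\label{eq:equivalent}
\end{align}
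Consequently, for both $d=\dk$ and $d=\dc$,
\begin{align}
 \liminf_{n\to\infty}\frac{d(X_n,Z)}{\ph(1)(a_n+b_n)}&\ge1,
 &d(X_n,Z)&\asymp n^{1/2-\gamma}+n^{\gamma-1},\label{eq:limit}\\
 \liminf_{n\to\infty}n^{\gamma-1/2}d(X_n,Z_n)&\ge\frac{\ph(0)}{32(1-\gamma)},
 &d(X_n,Z_n)&\asymp n^{1/2-\gamma}.\label{eq:finite}
\end{align}
\end{theorem}

The term $b_n$ is a shift of the law of $X_n$, and $a_n$ is a change of its
scale. Appendix~\ref{app:expansion} devotes one lemma to each.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:corrector} and~\ref{lem:linear}, for every $p\ge2$,
\[
 \norm{X_n-W_n+b_n}_p\le Cn^{-\gamma/2},\qquad
 s_n=1+a_n+o(a_n),\qquad \dk(W_n,Z_n)=O(n^{-1/2}).
\]
Since $\gamma<1$, we can fix $\rho$ with $\gamma-1/2<\rho<\gamma/2$, and then
$p\ge2$ with $p(\gamma/2-\rho)\ge\rho$. Put $\delta_n=n^{-\rho}$, so that
$n^{-1/2}\le\delta_n=o(b_n)$. Markov's inequality gives
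$\PP(|X_n-W_n+b_n|>\delta_n)\le C\delta_n$. Hence
\[
 \PP(W_n\le t+b_n-\delta_n)-C\delta_n\le\PP(X_n\le t)
 \le\PP(W_n\le t+b_n+\delta_n)+C\delta_n .
\]
Replace $W_n$ by $Z_n$, whose density is at most one for large $n$. This gives,
uniformly in $t$,
\begin{equation}\label{eq:shifted}
 \PP(X_n\le t)=\Phi\Bigl(\frac{t+b_n}{s_n}\Bigr)+o(b_n).
\end{equation}

The difference $\Phi((t+b_n)/s_n)-\Phi(t/s_n)$ is positive and is largest at
$t=-b_n/2$, where it equals $2\Phi(b_n/(2s_n))-1\sim\ph(0)b_n$. This proves
\eqref{eq:equivalent}.

Each second derivative of $(b,s)\mapsto\Phi((t+b)/s)$ is $s^{-2}\ph(u)$ times a
polynomial in $u=(t+b)/s$. It is therefore bounded for $s\ge1/2$, uniformly in
$t$ and $b$. Taylor's formula at $(0,1)$ yields, uniformly in $t$,
\[
 \Phi\Bigl(\frac{t+b_n}{s_n}\Bigr)
 =\Phi(t)+\ph(t)\{b_n-t(s_n-1)\}+O(a_n^2+b_n^2).
\]
As $t\ph(t)$ is bounded, \eqref{eq:shifted} now gives \eqref{eq:expansion}.

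For $d=\dk$, the lower bounds in \eqref{eq:limit} follow from
\eqref{eq:expansion} at $t=-1$, and the upper bound follows because $\ph(t)$
and $t\ph(t)$ are bounded. Likewise, \eqref{eq:equivalent} implies
\eqref{eq:finite}. The inequalities $\dk\le\dc\le2\dk$ give the case $d=\dc$.
\end{proof}

\section{Consequences for inference complexity}\label{sec:complexity}
This section is not used in the proof of Theorem~\ref{thm:main}.

\subsection{Calibration when the variance is known}
Let $q=\min\{\gamma-1/2,1-\gamma\}$. Maximize $\ph(t)|b_n-ta_n|$ in
\eqref{eq:expansion}, noting that $b_n=a_n/8$ when $\gamma=3/4$. The result is
\[
 \dk(X_n,Z)\sim\kappa_\gamma n^{-q},\qquad
 \kappa_\gamma=\begin{cases}
  \ph(0)/\{32(1-\gamma)\},&\gamma<3/4,\\
  \max_{u\ge0}\,(u+1/8)\ph(u),&\gamma=3/4,\\
  \ph(1),&\gamma>3/4.
 \end{cases}
\]
As \citet{bns} observe, $\dk(X_n,Z)$ is the worst coverage error of the
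one-sided Gaussian intervals over all nominal levels. The least $N$ such that
this error is at most $\varepsilon$ for all $n\ge N$ is thus asymptotic to
$(\kappa_\gamma/\varepsilon)^{1/q}$ as $\varepsilon\downarrow0$.

\subsection{Joint accuracy}
\citet[Theorem~3.3]{bns} combine their main theorem with a two-point bound for
variance estimation, which they adapt from work of Ni and Huo. We recall this
deduction for completeness and claim nothing new in it. Let $\mathcal M$
contain the model \eqref{eq:sgd} and, for $1\le h\le3/2$, the models
$\theta_k=(1-h\alpha_k)\theta_{k-1}-\alpha_k\eta_k$ with $\theta_0=0$ and
independent standard normal $\eta_k$. The latter have $\Sigma_\infty=h^{-2}$.
Put
\[
 \mathfrak R_n=\inf_{\widehat\Sigma}\sup_{M\in\mathcal M}
 \max\biggl\{\dk\bigl(X_n,N(0,\Sigma_\infty(M))\bigr),\
 \PE_M\biggl|\frac{\widehat\Sigma}{\Sigma_\infty(M)}-1\biggr|\biggr\},
\]
where $X_n$ is computed under $M$ and $\widehat\Sigma$ ranges over measurable
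functions of $(\theta_0,\ldots,\theta_n)$.

\begin{corollary}
We have $\mathfrak R_n\gtrsim n^{1/2-\gamma}+n^{-(1-\gamma)/2}$. Hence
$\sup_{n\ge N}\mathfrak R_n\le\varepsilon$ forces
$N\gtrsim\varepsilon^{-\max\{1/(\gamma-1/2),\,2/(1-\gamma)\}}$ as
$\varepsilon\downarrow0$, and this maximum is at least six.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives $\mathfrak R_n\gtrsim n^{1/2-\gamma}$. Under $h=1$
we have $\PE\theta_k^2=\PE U_k^2$. By the chain rule, the relative entropy of
the trajectory law at $h=1$ with respect to that at $h=1+u$ is therefore
$u^2I_n/2$, where $I_n=\sum_{k<n}\PE U_k^2$. Lemma~\ref{lem:moments} gives
$I_n=O(n^{1-\gamma})$. Take $u=1/(2\sqrt{1+I_n})$. By Pinsker's inequality, the
two laws are within $1/4$ in total variation. Their limiting variances differ
by $1-(1+u)^{-2}\ge u$, so the two mean absolute errors of any estimator sum to
at least $3u/4$. Relative errors are no smaller, because $\Sigma_\infty\le1$.
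Thus $\mathfrak R_n\ge3u/8\gtrsim n^{-(1-\gamma)/2}$. The bound on $N$ follows
by inversion, and $\min\{\gamma-1/2,(1-\gamma)/2\}\le1/6$, with equality at
$\gamma=2/3$.
\end{proof}

\appendix
\section{Expansion of the average}\label{app:expansion}
\subsection{The quadratic corrector}
Let $e_k=\theta_k-U_k$, and let
$\xi_k=F_k-f'(\theta_{k-1})=R_kf'(\theta_{k-1})+S_k$ be the gradient noise.
From \eqref{eq:sgd} and \eqref{eq:U},
\begin{align}
 e_k&=e_{k-1}-\alpha_k\{e_{k-1}+g(\theta_{k-1})+R_kf'(\theta_{k-1})\},
 \label{eq:e}\\
 \theta_k^2&=\theta_{k-1}^2-\alpha_k\{2\theta_{k-1}f'(\theta_{k-1})
      +2\theta_{k-1}\xi_k-\alpha_kF_k^2\}.\label{eq:square}
\end{align}
The first line contains $g(x)\approx x^2/4$ and the second contains
$2xf'(x)\approx2x^2$. Subtracting one eighth of the second line from the first
removes the quadratic term and leaves $\alpha_kF_k^2/8\approx\alpha_k/8$ in its
place. The next lemma sums the resulting identity.

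\begin{lemma}\label{lem:corrector}
For every $p\ge2$, we have $\norm{X_n-W_n+b_n}_p\le Cn^{-\gamma/2}$.
\end{lemma}
\begin{proof}
Put $V_k=e_k-\theta_k^2/8$. By \eqref{eq:e} and \eqref{eq:square},
\begin{equation}\label{eq:key}
 e_{k-1}+\frac{\alpha_k}8=\frac{V_{k-1}-V_k}{\alpha_k}-m_k-r_k,
\end{equation}
where, with $x=\theta_{k-1}$,
\[
 m_k=R_kf'(x)-\frac{x\xi_k}4,\qquad
 r_k=g(x)-\frac{xf'(x)}4+\frac{\alpha_k}8(F_k^2-1).
\]
Since $\frac18\sum_{k=1}^n\alpha_k=\sqrt n\,b_n+O(1)$, the left side of
\eqref{eq:key} sums over $1\le k\le n$ to $\sqrt n(X_n-W_n+b_n)+O(1)$. It
remains to bound each of the three sums on the right by $Cn^{(1-\gamma)/2}$ in
$L^p$.

By \eqref{eq:g}, we have $|F_k-S_k|\le3|x|$, and so
$|F_k^2-1|\le6|x|+9x^2$. Using \eqref{eq:g} again,
\[
 |m_k|\le2(|x|+x^2),\qquad |r_k|\le|x|^3+2\alpha_k(|x|+x^2).
\]
The moment bounds of Lemma~\ref{lem:moments} therefore give
\[
 \norm{V_k}_p\le C\alpha_k,\qquad
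 \norm{m_k}_p\le C\alpha_k^{1/2},\qquad
 \norm{r_k}_p\le C\alpha_k^{3/2}.
\]
Summation by parts, with $V_0=0$ and \eqref{eq:steps}, yields
\[
 \norm{\sum_{k=1}^n\frac{V_{k-1}-V_k}{\alpha_k}}_p
 =\norm{\sum_{k=1}^{n-1}\Bigl(\frac{\alpha_k}{\alpha_{k+1}}-1\Bigr)
        \frac{V_k}{\alpha_k}-\frac{V_n}{\alpha_n}}_p
 \le C(1+\log n).
\]
The $m_k$ are martingale differences for $(\filtr_k)$, so repeated use of
Lemma~\ref{lem:smooth} gives
\[
 \norm{\sum_{k=1}^nm_k}_p^2\le(p-1)\sum_{k=1}^n\norm{m_k}_p^2
 \le Cn^{1-\gamma}.
\]
Finally, by the Cauchy--Schwarz inequality,
\[
 \sum_{k=1}^n\norm{r_k}_p
 \le C\Bigl(\sum_{k=1}^n\alpha_k^2\Bigr)^{1/2}
      \Bigl(\sum_{k=1}^n\alpha_k\Bigr)^{1/2}
 \le Cn^{(1-\gamma)/2}.\qedhere
\]
\end{proof}

\subsection{The linearized average}
We use the Berry--Esseen inequality in the following form
\citep[Section~XVI.5]{feller}. If $Y_1,\ldots,Y_m$ are independent and centered,
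and $\sigma^2=\sum_i\PE Y_i^2\in(0,\infty)$, then
\begin{equation}\label{eq:BE}
 \dk\Bigl(\sum_iY_i,\,N(0,\sigma^2)\Bigr)
 \le\frac6{\sigma^3}\sum_i\PE|Y_i|^3 .
\end{equation}
The variance of $W_n$ is found from two scalar recursions.

\begin{lemma}\label{lem:linear}
We have $s_n^2=1+2a_n+o(a_n)$ and $\dk(W_n,Z_n)=O(n^{-1/2})$.
\end{lemma}
\begin{proof}
Let $T_k=\sum_{j<k}U_j$, $v_k=\PE U_k^2$, and $c_k=\PE[T_kU_k]$. Then
\eqref{eq:U} and $T_{k+1}=T_k+U_k$ give
\[
 v_k=(1-\alpha_k)^2v_{k-1}+\alpha_k^2,\qquad
 c_k=(1-\alpha_k)(c_{k-1}+v_{k-1}),\qquad
 ns_n^2=\sum_{k=0}^{n-1}(2c_k+v_k).
\]
In terms of $y_k=2v_k-\alpha_k$ and $z_k=2c_k-1$, the two recursions read
\begin{align*}
 y_k&=(1-\alpha_k)^2(y_{k-1}+\alpha_{k-1}-\alpha_k)+\alpha_k^3,\\
 z_k&=(1-\alpha_k)(z_{k-1}+y_{k-1}+\alpha_{k-1}-\alpha_k)-\alpha_k^2 .
\end{align*}
By \eqref{eq:steps}, the first is
$y_k=(1-\alpha_k)^2y_{k-1}+\{\gamma+o(1)\}\alpha_k/k$, so
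Lemma~\ref{lem:chung} gives $ky_k\to\gamma/2$. The second then becomes
$z_k=(1-\alpha_k)z_{k-1}+\{\gamma/2+o(1)\}/k$. Since
$1/k\sim4\alpha_kk^{\gamma-1}$, the same lemma gives
$z_k\sim2\gamma k^{\gamma-1}$. Also $v_k=O(k^{-\gamma})=o(k^{\gamma-1})$. Hence
\[
 ns_n^2=n+\sum_{k=0}^{n-1}(z_k+v_k)=n+2n^\gamma+o(n^\gamma),
\]
which is the first claim.

By \eqref{eq:XW} and \eqref{eq:BE}, the second claim follows once the positive
weights $Q_{i,n}$ are uniformly bounded. Choose $j$ such that
$1/\alpha_{k+1}-1/\alpha_k\le1/2$ for all $k\ge j$. For $k\ge i\ge j$,
\[
 \frac{P_{i,k}}{\alpha_k}-\frac{P_{i,k+1}}{\alpha_{k+1}}
 =P_{i,k}\Bigl(1+\frac1{\alpha_k}-\frac1{\alpha_{k+1}}\Bigr)
 \ge\frac{P_{i,k}}2 .
\]
Summing over $k$ gives $\sum_{k\ge i}P_{i,k}\le2/\alpha_i$, so $Q_{i,n}\le2$
for $i\ge j$. For $i<j\le k$ we have $P_{i,k}\le P_{j,k}$, so the remaining
weights are at most $j+2/\alpha_j$.
\end{proof}

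\section{Technical bounds}\label{app:technical}
\subsection{Two classical inequalities}
The first lemma reads off the size of a sequence from its one-step recursion.

\begin{lemma}\label{lem:chung}
Let $\lambda>0$ and $\beta,r\in\rset$. If a real sequence satisfies
\[
 u_k\le\{1-\lambda\alpha_k+o(\alpha_k)\}u_{k-1}
       +\{\beta+o(1)\}\alpha_kk^{-r},
\]
then $\limsup k^ru_k\le\beta/\lambda$. If the recursion holds with equality,
then $k^ru_k\to\beta/\lambda$.
\end{lemma}
\begin{proof}
Since $(k/(k-1))^r=1+o(\alpha_k)$, multiplication by $k^r$ reduces the claim to
$r=0$. For $c>\beta/\lambda$,
\[
 u_k-c\le\{1-\lambda\alpha_k+o(\alpha_k)\}(u_{k-1}-c)
        +\{\beta-\lambda c+o(1)\}\alpha_k .
\]
The last term is eventually negative, so
$(u_k-c)_+\le(1-\lambda\alpha_k/2)(u_{k-1}-c)_+$ for large $k$. As
$\sum_k\alpha_k=\infty$, we get $\limsup u_k\le c$. In the case of equality,
apply this to $-u_k$ as well.
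\end{proof}

The second lemma is the $L^p$ substitute for orthogonality. Every variable to
which we apply it is a function of finitely many signs.

\begin{lemma}\label{lem:smooth}
Let $p\ge2$, and let $A$ and $\zeta$ take finitely many values, with
$\PE[\zeta\mid A]=0$. Then
$\norm{A+\zeta}_p^2\le\norm A_p^2+(p-1)\norm\zeta_p^2$.
\end{lemma}
\begin{proof}
We may assume $\norm A_p>0$. The function $\psi(t)=\PE|A+t\zeta|^p$ is convex
and $C^2$, and $\psi'(0)=0$, so $\psi\ge\psi(0)>0$. H\"older's inequality gives
$\psi''\le p(p-1)\psi^{1-2/p}\norm\zeta_p^2$. Since $2/p\le1$,
\[
 (\psi^{2/p})''\le\frac2p\,\psi^{2/p-1}\psi''\le2(p-1)\norm\zeta_p^2 .
\]
Taylor's formula for $\psi^{2/p}$ on $[0,1]$ completes the proof.
\end{proof}

\subsection{Moments of the iterates}
Together, these two lemmas bound all moments of the iterate and of its
linearization error.

\begin{lemma}\label{lem:moments}
For every $p\ge2$, we have $\norm{\theta_k}_p\le C\alpha_k^{1/2}$ and
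$\norm{e_k}_p\le C\alpha_k$.
\end{lemma}
\begin{proof}
Write $\theta_k=\{\theta_{k-1}-\alpha_kf'(\theta_{k-1})\}-\alpha_k\xi_k$. By
\eqref{eq:g}, the term in braces is at most $(1-\alpha_k/2)|\theta_{k-1}|$ in
absolute value, and $|\xi_k|\le1+\frac32|\theta_{k-1}|$. Since
$\PE[\xi_k\mid\filtr_{k-1}]=0$, Lemma~\ref{lem:smooth} gives
\[
 \norm{\theta_k}_p^2\le(1-\alpha_k+C\alpha_k^2)\norm{\theta_{k-1}}_p^2
 +C\alpha_k^2 .
\]
Lemma~\ref{lem:chung} with $r=\gamma$ proves the first bound.

By \eqref{eq:e},
$e_k=\{(1-\alpha_k)e_{k-1}-\alpha_kg(\theta_{k-1})\}
-\alpha_kR_kf'(\theta_{k-1})$. Apply Lemma~\ref{lem:smooth}, and then the
convexity of $\norm\cdot_p^2$ to the term in braces:
\begin{align*}
 \norm{e_k}_p^2
 &\le(1-\alpha_k)\norm{e_{k-1}}_p^2+\alpha_k\norm{g(\theta_{k-1})}_p^2
     +C\alpha_k^2\norm{\theta_{k-1}}_p^2\\
 &\le(1-\alpha_k)\norm{e_{k-1}}_p^2+C\alpha_k^3 .
\end{align*}
The last step uses $0\le g(x)\le x^2/4$ and the first bound at orders $p$ and
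$2p$. Lemma~\ref{lem:chung} with $r=2\gamma$ proves the second bound.
\end{proof}

\end{document}
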